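# Counting Symbolic Markings of Timed-Arc Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward reachability algorithm of David, Jacobsen, Jacobsen and Srba for $k$-bounded timed-arc Petri nets stores zones up to symmetry and inclusion. We ask how many zones it stores, and find the answer by counting plane partitions. For a fixed number of places (at least nine) and largest time constant $c$, the worst case is $2^{\Theta(k^2\log(1+c/k))}$ for all $k,c\ge3$. The lower bound uses closed nets with transport and inhibitor arcs, and it holds for every forward search that keeps one zone per path and prunes by simulation. We then give a zone algorithm that, on a fixed net, is polynomial in $k$ if boundedly many tokens are subject to upper bounds, or boundedly many to lower bounds. If the tokens subject to upper bounds or inhibitor arcs are bounded, no bound on the others is needed: reachability is decidable, and coverability is EXPSPACE-complete for unary input.

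## 1 Introduction

Timed-arc Petri nets (TAPN) attach a real-valued age to every token. Their reachability problem is undecidable [22], and age invariants make coverability undecidable too [13]. Verification tools therefore bound the number of tokens by some $k$.

For such nets, David, Jacobsen, Jacobsen and Srba [8] designed a forward algorithm, here called Reach, and implemented it in TAPAAL. It combines difference bound matrices (DBM) with an ordering that permutes tokens and merely counts those whose age is irrelevant. They show that it visits finitely many symbolic markings, but give no bound. In one of their case studies, each extra message token multiplies the running time by a factor between three and four.

We ask what an extra token costs in the worst case, and which tokens are responsible for the cost. Let $\mathit{PP}(a,b,d)$ be the number of plane partitions in an $a\times b\times d$ box, and let $c$ be the largest time constant.

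1. For a fixed number of places, at least nine, and for $k,c\ge3$, Reach stores $\mathit{PP}(k,k,c)^{\Theta(1)}=2^{\Theta(k^2\log(1+c/k))}$ markings in the worst case. For $k\ge c$ this is a factor $2^{\Theta(c)}$ per token, whereas regions cost a factor $O(c)$ per token. No search order and no simulation-based inclusion test lowers this order of growth.

2. Suppose that at most $u$ tokens at a time are subject to upper bounds, and at most $\ell$ to lower bounds. For a fixed number of places, a new algorithm stores $k^{O(1)}\mathit{PP}(u,\ell,c)^{O(1)}$ markings, and we prove a matching lower bound $\mathit{PP}(u,\ell,c)^{\Omega(1)}$ for simulation-based searches. On a fixed net the algorithm is polynomial in $k$ when $u$ or $\ell$ is bounded. Reach can be exponential already for $u=1$.

3. If the tokens subject to upper bounds or inhibitor arcs are bounded, the net may otherwise be unbounded. With unary input, reachability, coverability and boundedness then have the same complexity as for untimed Petri nets. In the dual class, coverability is Ackermann-complete.

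**Related work.** Zone algorithms are surveyed in [6]. The only earlier bound we know on the number of extrapolated zones counts DBMs entry by entry and gives $2^{O(k^2\log c)}$. For fixed $c$, we lower this to $2^{O(k)}$ up to symmetry. We know of no earlier matching lower bound.

The clocks of a reachable zone are totally ordered. This fact was used by Bouyer [5] and, for symmetry reduction, by Hendriks et al. [11]. Behrmann et al. [4] separated lower from upper bounds and observed that rectangular DBMs then suffice. The same observation underlies the LU-regions of Herbreteau, Srivathsan and Walukiewicz [12]. Section 4 builds on these ideas.

The closest work to item 3 is by Akshay, Genest and Hélouët [2]. They decide control-state reachability and boundedness when urgency is confined to bounded places. They also decide reachability for a subclass that arises from time Petri nets under a timed-arc semantics, so the insight that lower bounds on unbounded places can be harmless is theirs. We treat the full model of [8] and determine the complexities, which to our knowledge are new. For comparison, coverability for unrestricted TAPNs without invariants or inhibitor arcs is decidable [1] but $\mathbf F_{\omega^{\omega^\omega}}$-complete [10].

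## 2 Timed-Arc Petri Nets

Intervals are nonempty and have endpoints in $\mathbb N_0\cup\{\infty\}$. Each finite endpoint may be open or closed.

**Definition (TAPN).** A TAPN has a finite set $P$ of places and a finite set $T$ of transitions. Each place has an *invariant*, which is an interval containing $0$. Each transition has

- a finite list of *input arcs*, each with a source place and an interval, and each either *normal* or a *transport arc* with a target place,
- a finite multiset of *output places*, and
- a set of *inhibitor places*.

The nets of [8] are those without parallel arcs. Throughout, $c\ge1$ bounds all finite endpoints. A net is *closed* if all its finite endpoints are closed.

A *marking* is a finite set of tokens, each with a place and an age. Forgetting the ages gives its *placement*. Initially all ages are $0$. Time may pass as long as every token satisfies the invariant of its place.

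A transition can fire if its inhibitor places are empty and distinct tokens can be assigned to its input arcs, each lying in the source place with an age in the interval. Tokens on normal arcs disappear. Tokens on transport arcs move to the target place and keep their identity and age. New tokens of age $0$ appear in the output places. A transported token must satisfy the invariant of its target, and we regard this as part of the interval of its arc, dropping transitions that thereby become impossible.

A query is $\mathsf{EF}\,\psi$, where $\psi$ is built with $\wedge$ and $\vee$ from comparisons of token counts of places with constants. It is a *coverability query* if it uses only $\ge$ and $>$.

A *step* is a transition together with an assignment of tokens as above, with ages ignored. A *path* is a sequence of steps from the initial placement. It is *feasible* if delays can be inserted to make it a run.

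**Definition (Tested places).** Call a set of places *backward closed* if it contains the source of every transport arc whose target it contains.

- The set $P_L$ of *lower-tested* places is the least backward closed set containing the source of every input arc whose interval omits $0$.
- The set $P_U$ of *upper-tested* places is the least backward closed set containing the source of every input arc with a bounded interval, and every place with a bounded invariant.

We apply the same adjectives to tokens in these places. For $1\le u,\ell\le k$, a net is *$(k,u,\ell)$-bounded* if every reachable marking has at most $k$ tokens, of which at most $u$ are upper-tested and at most $\ell$ are lower-tested.

Finally, $\mathit{PP}(a,b,d)$ counts the $a\times b$ matrices over $\{0,\dots,d\}$ that are nondecreasing along rows and columns. It is symmetric in its three arguments, and MacMahon's formula [17] states that
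$$\mathit{PP}(a,b,d)=\prod_{i=1}^{a}\prod_{j=1}^{b}\Bigl(1+\frac d{i+j-1}\Bigr).$$

**Lemma 2.1.** *If $1\le a\le b\le d$, then $\log\mathit{PP}(a,b,d)=\Theta(ab\log(1+d/b))$.*

**Proof.** Each factor lies between $1+d/(2b)$ and $1+d/j$. Hence
$$\bigl(1+d/(2b)\bigr)^{ab}\le\mathit{PP}(a,b,d)\le\binom{b+d}{b}^a\le\bigl(e(1+d/b)\bigr)^{ab}.\qquad∎$$

So scaling the arguments by constants changes $\log\mathit{PP}$ by at most a constant factor. Also, $\log\mathit{PP}(k,k,c)=\Theta(k^2\log(1+c/k))$, which is $\Theta(ck)$ for $c\le k$.

## 3 Counting Extrapolated DBMs

We first recall Reach. It uses clocks $1,\dots,k$ and a reference clock $\mathbf 0$. A symbolic marking $(pl,W)$ consists of a map $pl:\{1,\dots,k\}\to P\cup\{\bot\}$, where $\bot$ marks unused clocks, and a set $W$ of valuations. The set is stored as the solution set $[D]$ of a canonical DBM $D$, whose entry $D_{ij}$ is the tightest upper bound on $v(i)-v(j)$.

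The constant $mc(p)\le c$ is the largest one in the invariant and the outgoing arcs of $p$. If $p$ has an outgoing transport arc, it is instead the largest constant of the net. Two ages are *equivalent in $p$* if they are equal or both exceed $mc(p)$. Let $\alpha(pl,W)$ be the closure of $W$ under clockwise equivalence.

The extrapolation $\mathit{ext}_{pl}(D)$ removes each bound $D_{ij}$, $i\ne\mathbf0$, whose constant exceeds $mc(pl(i))$. If the constant in the lower bound of clock $i$ exceeds $mc(pl(i))$, it also replaces all constraints on that clock by $v(i)>mc(pl(i))$. By [8, Theorem 4.2], every canonical $D$ satisfies
$$[D]\subseteq[\mathit{ext}_{pl}(D)]\subseteq\alpha(pl,[D]).\tag{1}$$

A place is *untimed* if its invariant and outgoing intervals are all $[0,\infty)$ and it has no outgoing transport arc. The user chooses a set $P_{inc}\subseteq P$. A token is *counted* if

- its place is in $P_{inc}$, has invariant $[0,\infty)$ and inhibits no transition, and
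- the place is untimed, or the token's age exceeds $mc$ throughout $W$.

We write $(pl,W)\sqsubseteq(pl',W')$ if two conditions hold. First, each place has at least as many counted tokens on the right as on the left. Second, there is a place-preserving bijection between the other used tokens under which every $v\in W$ is equivalent to some $v'\in W'$ on those tokens.

Reach runs a passed/waiting search. A successor is computed by firing, delaying and extrapolating. It is discarded if it is $\sqsubseteq$-below a stored marking. Otherwise it is inserted, and the stored markings below it are removed.

For a path $\pi$, let $Z_\pi$ be the exact zone of valuations reached by a run along $\pi$ followed by a delay.

**Lemma 3.1.** *Suppose Reach generates $(pl,[D])$ along $\pi$ in a $k$-bounded net. Then $Z_\pi\subseteq[D]\subseteq\alpha(pl,Z_\pi)$. A step $e$ yields a successor exactly when $\pi e$ is feasible.*

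**Proof.** Equivalent valuations allow the same delays and firings, and the results are again equivalent. For transported tokens this holds because $mc$ cannot increase along a transport arc. Both claims follow by induction on $\pi$, using (1) and the idempotence of $\alpha$. ∎

**Theorem 3.2.** *On a $k$-bounded net, for any search order and any $P_{inc}$, Reach inserts at most*
$$(|P|+1)^k\cdot\mathit{PP}(k+1,k+1,4c+3)$$
*symbolic markings.*

**Proof.** Let $(pl,[D])$ be generated along $\pi$. Rename the clocks according to the position of their last reset in $\pi$, so that
$$v(\mathbf0)\le v(1)\le\dots\le v(k)\quad\text{for all }v\in Z_\pi .$$
Let $E$ be the canonical DBM of $Z_\pi$. Its entries are tightest bounds, so $E_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$.

Replace entries with a constant above $c$ by $+\infty$, and entries with a constant below $-c$ by $-\infty$. The resulting matrix $\bar E$ is still monotone and takes values in a chain of $4c+4$ elements. The displayed expression therefore bounds the number of pairs $(pl,\bar E)$.

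This pair determines $\mathit{ext}_{pl}(E)$. Indeed, all comparisons with $mc$ can be read from $\bar E$. An entry above $c$ is removed. An entry $E_{ij}$ below $-c$ is overwritten as well, because $E_{\mathbf0j}\le E_{ij}$ shows that the lower bound of clock $j$ exceeds $c$. By (1) and Lemma 3.1, the pair thus determines
$$\alpha(pl,[\mathit{ext}_{pl}(E)])=\alpha(pl,Z_\pi)=\alpha(pl,[D]).$$

The preorder $\sqsubseteq$ depends only on these closures and is invariant under renaming. So markings with the same pair are below one another. Once a marking has been inserted, some stored marking is above it at all later times. Hence no pair is inserted twice. ∎

The argument also applies to a diagonal-free timed automaton with $k$ clocks and location set $Q$, if we record the order of the clocks and take $mc=c$. Its reachable symbolic states have at most $|Q|\cdot k!\cdot\mathit{PP}(k+1,k+1,4c+3)$ distinct closures. This bounds every search that prunes by inclusion in $\alpha$-closures, or by the coarser LU-simulation of [12]. For fixed $c$ the bound is $|Q|\,k!\,2^{O(k)}$, as for regions [3].

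## 4 Rectangular Symbolic Semantics

We now keep a row only for upper-tested tokens and a column only for lower-tested ones.

A *weight* is $-\infty$, an integer $a$, or a marked integer $a^+$. The inequality $x\ge a^+$ means $x>a$. Weights are ordered by $a<a^+<a+1$, with $-\infty$ least. A sum of finite weights is marked if some summand is marked. Addition is monotone and distributes over $\max$, and $\max\emptyset=-\infty$. We draw a constraint $\tau_y-\tau_x\ge w$ as an edge $x\to y$ of weight $w$, omitting edges of weight $-\infty$. As is standard, a finite system of such constraints is solvable iff no closed walk has weight greater than $0$.

Consider a step at time $\tau$ and an existing token $x$ born at time $\beta_x$. The invariant of its place and the interval of its arc, if the step uses it, impose constraints
$$\tau-\beta_x\ge\lambda_x,\qquad\beta_x-\tau\ge\upsilon_x .$$
We put $\lambda_x=-\infty$ unless $x$ is used on an arc whose interval omits $0$, and $\upsilon_x=-\infty$ if no upper bound applies. A finite $\lambda_x$ is at most $c^+$, and then $x$ is lower-tested. A finite $\upsilon_x$ is at least $-c$, and then $x$ is upper-tested.

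A *rectangular marking* is a placement with a matrix $A$ of weights. The rows are the upper-tested tokens. The columns are the lower-tested tokens and a special column $\mathbf0$ for the time of the last step. Intuitively, $A_{ji}$ is a lower bound on $\beta_i-\beta_j$. Initially all entries are $0$.

**Definition (Symbolic step).** Given a step, put $\lambda_{\mathbf0}=0$ and
$$f_j=\max_i(A_{ji}+\lambda_i),\qquad g_i=\max_j(\upsilon_j+A_{ji}).$$
The step is *enabled* if $\upsilon_j+f_j\le0$ for every row $j$. The successor has the rows and columns required by the new placement. Call the created tokens and the successor's column $\mathbf0$ *new*, and the surviving tokens *old*. First form
$$A'_{ji}=\begin{cases}\max(A_{ji},\,f_j+g_i)&j\text{ old},\ i\text{ old},\\ f_j&j\text{ old},\ i\text{ new},\\ g_i&j\text{ new},\ i\text{ old},\\ 0&j\text{ new},\ i\text{ new}.\end{cases}$$
Then *clip* $A'$: entries above $c$ become $c^+$, and entries below $-c$ become $-\infty$.

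By backward closure, an old token never needs a row or column that it did not have. Clipped entries lie in a chain of $4c+3$ weights.

Order the tokens by creation, breaking ties once and for all. List the rows from youngest to oldest, and the columns from oldest to youngest with $\mathbf0$ last. A matrix is *sorted* if it is then nondecreasing along rows and columns, and its column $\mathbf0$ is nonnegative.

**Lemma 4.1.** *If $A$ is sorted and a step is enabled, then $A'$ is sorted both before and after clipping.*

**Proof.** The vectors $f$ and $g$ are nondecreasing, so the block of old rows and old columns is monotone. Since $\lambda_{\mathbf0}=0$, we have $f_j\ge A_{j\mathbf0}\ge\max(0,A_{ji})$. Enabledness then gives $g_i\le\max_j(\upsilon_j+f_j)\le0$. Hence
$$g_i\le\max(A_{ji},f_j+g_i)\le f_j\qquad\text{and}\qquad g_i\le0\le f_j .$$
These are all the inequalities involving new rows and columns. Clipping is monotone and preserves nonnegativity. ∎

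**Theorem 4.2.** *A path is feasible iff its steps are successively enabled from the initial rectangular marking.*

**Proof.** For a rectangular marking with matrix $A$ and a sequence of steps $\rho=e_1\cdots e_r$ from its placement, define a graph $G(A,\rho)$. Its vertices are the rows, the columns and the steps. A token with both a row and a column gives two vertices. The edges are:

- $j\to i$ of weight $A_{ji}$, for each row $j$ and column $i$;
- $\mathbf0\to e_1\to\dots\to e_r$, each of weight $0$;
- for each finite $\lambda_x$ of $e_s$, an edge of that weight to $e_s$ from the step that created $x$, or from the column of $x$ if $x$ predates $\rho$;
- for each finite $\upsilon_x$ of $e_s$, an edge of that weight from $e_s$ to the step that created $x$, or to the row of $x$ if $x$ predates $\rho$.

Say that $A$ *admits* $\rho$ if this graph has no positive closed walk. Every matrix admits the empty sequence. The theorem follows by induction from Lemma 4.1 and three claims.

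*The initial matrix admits exactly the feasible paths.* Feasibility is solvability of the constraints on the times of the steps, with an extra vertex $e_0$ that creates the initial tokens. Our graph replaces $e_0$ by rows, which receive its incoming edges, and columns, which emit its outgoing edges. Each row is joined to each column with weight $0$. So the weights of closed walks are the same.

*$A$ admits $e\rho$ iff $e$ is enabled and the unclipped $A'$ admits $\rho$.* Let $H$ be the subgraph of $G(A,e\rho)$ on the rows, the columns and $e$. Its closed walks consist of loops $e\to j\to i\to e$, whose largest weight is $\max_j(\upsilon_j+f_j)$. So $H$ has no positive closed walk iff $e$ is enabled. Assume this holds. Then removing such loops never lowers the weight of a walk.

A walk from $\rho$ enters $H$ at the row of an old token or at $e$. It leaves at the column of an old token or at $e$. In these four cases, the largest weight from entry to exit is given by the four cases defining $A'$. The edges between $\rho$ and $e$ are exactly those that $G(A',\rho)$ attaches to new rows and columns. So one graph has a positive closed walk iff the other has.

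*Clipping a sorted matrix $A$ does not change what it admits.* Suppose row $j$ has an entry above $c$. Then $A_{j\mathbf0}\ge c^+$ both before and after these entries are lowered. If $j$ has an incoming edge from some $e_s$, the walk $e_s\to j\to\mathbf0\to e_1\to\dots\to e_s$ is positive in both graphs. Otherwise $j$ lies on no closed walk.

Now suppose $A_{ji}<-c$. In a closed walk, this edge starts a segment $j\to i\to e_s$ of negative weight. The segment can be replaced by $j\to\mathbf0\to e_1\to\dots\to e_s$, which has nonnegative weight. So the edge may be deleted. ∎

Both proofs remain valid if every token is given a column.

The *normal form* of a rectangular marking consists of the token count of each place and the matrix, with tokens grouped by place and listed by age within each place. Markings with equal normal forms differ by a renaming of tokens.

The algorithm Rect runs a passed/waiting search with symbolic steps. It stores a marking, together with its age order, iff its normal form is new. It answers yes iff some stored placement satisfies $\psi$.

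**Theorem 4.3.** *On a $(k,u,\ell)$-bounded net, Rect decides $\mathsf{EF}\,\psi$. The number of markings it stores is bounded by each of*
$$(k+1)^{|P|}\,\mathit{PP}(u,\ell,4c+2)^{|P|(|P|+1)}\qquad\text{and}\qquad(k+1)^{O(c\,|P|\min(u,\ell))}.$$
*For a fixed net with varying initial marking, it runs in time polynomial in $k$ if $\min(u,\ell)$ is bounded.*

**Proof.** Symbolic steps commute with renaming. So an exhaustive search stores a renaming of every reachable rectangular marking, and correctness follows from Theorem 4.2.

There are at most $(k+1)^{|P|}$ vectors of token counts. Given the counts, the matrix splits by places into at most $|P|(|P|+1)$ blocks, with column $\mathbf0$ treated separately. Each block has at most $u$ rows and $\ell$ columns, and is monotone by Lemma 4.1. This gives the first bound.

A row or column of a block is determined by the multiplicities of its values, so it has at most $(k+1)^{4c+2}$ possibilities. The blocks have at most $u(|P|+1)$ rows and at most $(\ell+1)|P|$ columns in total. Counting by rows or by columns gives the second bound.

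Finally, if transitions have at most $r$ input arcs, a marking has at most $|T|k^r$ successors. Each is computed in polynomial time. ∎

## 5 Lower Bounds

A relation $R$ on feasible paths is a *simulation* if, whenever $\pi\mathrel R\pi'$ and $\pi e$ is feasible, some step $e'$ of the same transition makes $\pi'e'$ feasible with $\pi e\mathrel R\pi'e'$. The two steps may use different tokens. We say that $\pi'$ *simulates* $\pi$ if some simulation contains $(\pi,\pi')$. This is a preorder. A *cover* is a set of feasible paths such that every feasible path is simulated by one of its members.

Consider a forward search that represents each generated feasible path by one symbolic marking and generates all successors of the markings it keeps. Call it *simulation-based* if it drops a marking only in favour of a stored one whose path simulates that of the dropped marking.

When run to exhaustion, such a search ends with a cover. Indeed, by transitivity every generated path is simulated by a finally stored one, and all successors of that one were generated. Induction on length extends this to all feasible paths.

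**Lemma 5.1.** *On $k$-bounded nets, Rect and Reach are simulation-based.*

**Proof.** For Rect, equality of rectangular markings up to renaming is a simulation by Theorem 4.2.

For Reach, put $\pi\preceq\pi'$ if there is a place-preserving injection $h$ from the tokens after $\pi$ to those after $\pi'$ such that

- $h$ is onto in inhibitor places and in places with bounded invariants, and
- for each $v\in Z_\pi$ there is $v'\in Z_{\pi'}$ with $v(x)$ and $v'(h(x))$ equivalent for all tokens $x$ outside untimed places.

This is a preorder. To see that it is a simulation, answer a step by its image under $h$ and extend $h$ to the created tokens. The valuation $v'$ can copy the firing and the following delay of $v$, since unmatched tokens block neither. By Lemma 3.1, $\sqsubseteq$ between generated markings implies $\preceq$ between their paths. ∎

The following nets write an arbitrary plane partition into a zone and can then read back any entry.

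**Theorem 5.2.** *For each $d\ge1$ there are closed nets $N_d$, $N_d^\uparrow$ and $N_d^\downarrow$ with $O(d)$ transitions, trivial invariants and constants at most $3d$, with the following property. For all $n,m\ge1$, each has an initial marking for which every cover has at least $\mathit{PP}(n,m,d)$ members. Moreover:*

1. *$N_d$ has nine places, no parallel arcs and at most $n+m+1$ tokens.*
2. *$N_d^\uparrow$ has at most $n+1$ upper-tested and $n+m$ lower-tested tokens.*
3. *$N_d^\downarrow$ has at most $n+m+1$ upper-tested and $n$ lower-tested tokens.*

*The last two nets have ten places and at most $n+m+1+nmd$ tokens.*

**Proof.** The net $N_d$ is given below, with $a$ ranging over $0,\dots,d$. Omitted intervals are $[0,\infty)$, and $\Rightarrow$ denotes a transport arc.

| Transition | Input arcs | Outputs | Inhibitor |
|---|---|---|---|
| makeX | $I$ | $X$ | |
| makeY | $q_1,\ J$ | $q_2,\ Y$ | $I$ |
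| $\text{test}_a$ | $q_2[0,0],\ X[a,a+2d]\Rightarrow X'$ | $q_2$ | |
| turn | $q_2$ | $q_3$ | $X$ |
| back | $q_3,\ X'\Rightarrow X$ | $q_3$ | |
| next | $q_3$ | $q_1$ | $X'$ |
| stop | $q_1$ | $q_4$ | $J$ |
| $y^\ge$ | $q_4,\ Y[d,\infty)$ | $q_4$ | |
| $x_a^\le$ | $q_4,\ X[0,a+d]$ | $q_4$ | |
| $x_a^\ge$ | $q_4,\ X[a+2d,\infty)$ | $q_4$ | |
| $y^\le$ | $q_4,\ Y[0,0]$ | $q_4$ | |

Initially there are $n$ tokens in $I$, $m$ in $J$ and one in $q_1$. No transition increases the number of tokens.

*Complete paths.* Call a feasible path *complete* if stop can follow it. Such a path creates $n$ tokens in $X$ and then performs $m$ rounds. Each round creates one $Y$-token, tests every $X$-token once at that same instant, and moves the $X$-tokens back.

In a run, let $s_1\ge\dots\ge s_n$ be the birth times of the $X$-tokens and $t_1\le\dots\le t_m$ those of the $Y$-tokens. Let $B_{ji}$ be the $j$-th smallest index $a$, with multiplicity, among the tests of round $i$. The matrix $B$ depends only on the path. Sorting preserves componentwise inequalities, so every run along the path satisfies
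$$B_{ji}\le t_i-s_j\le B_{ji}+2d.\tag{2}$$

*Reading an entry.* Consider the transition sequences
$$w^\le_{jia}=\text{stop}\,(y^\ge)^i(x_a^\le)^j,\qquad w^\ge_{jia}=\text{stop}\,(x_a^\ge)^{n-j+1}(y^\le)^{m-i+1}.$$

Suppose $w^\le_{jia}$ can follow a complete path. One of the $i$ consumed $Y$-tokens was born no earlier than $t_i$. One of the $j$ tokens consumed afterwards from $X$ was born no later than $s_j$. Hence $t_i+d\le s_j+a+d$, and the left half of (2) gives $B_{ji}\le a$.

Suppose $w^\ge_{jia}$ can follow. It consumes an $X$-token born no earlier than $s_j$, and afterwards a $Y$-token born no later than $t_i$. Hence $s_j+a+2d\le t_i$, and the right half of (2) gives $B_{ji}\ge a$.

*Writing a matrix.* Let $C$ be an $n\times m$ matrix over $\{0,\dots,d\}$ that is nondecreasing along rows and columns. Let $\pi_C$ be a path with $m$ rounds that, in round $i$, applies $\text{test}_{C_{ji}}$ to the $j$-th youngest $X$-token. Fix $j,i$ and put $a=C_{ji}$. For $(j_0,i_0)$ equal to $(j,i)$ or $(j-1,i-1)$, choose
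$$s_{j'}=\begin{cases}d&j'\le j_0,\\0&j'>j_0,\end{cases}\qquad t_{i'}=\begin{cases}a+d&i'\le i_0,\\a+2d&i'>i_0,\end{cases}$$
and perform all of round $i'$ at time $t_{i'}$. Every test succeeds:

- If $j'\le j_0$ and $i'\le i_0$, the tested age is $a$, and $C_{j'i'}\le a\le d$.
- If $j'>j_0$ and $i'>i_0$, the age is $a+2d$, and $a\le C_{j'i'}\le d$.
- Otherwise the age is $a+d\in[d,2d]$, which passes every test.

Now consider the ages at time $a+2d$. With $(j_0,i_0)=(j,i)$, there are $i$ tokens of age $d$ in $Y$ and $j$ tokens of age $a+d$ in $X$. So $w^\le_{jia}$ can fire. With $(j_0,i_0)=(j-1,i-1)$, there are $n-j+1$ tokens of age $a+2d$ in $X$ and $m-i+1$ tokens of age $0$ in $Y$. So $w^\ge_{jia}$ can fire.

A path that simulates $\pi_C$ can be followed by each of these sequences. It is therefore complete and has $B=C$. Thus a cover needs a different member for each $C$.

*The one-sided nets.* For $N_d^\uparrow$, relax the test interval on $X$ to $[a,\infty)$ and delete $x_a^\ge$ and $y^\le$. Let $\text{test}_a$ also produce $a$ tokens in a new place $K$. Add a transition cash with inputs $q_4,K$ and output $q_4$. The runs for $w^\le_{jia}$ and the left half of (2) remain valid. So a path simulating $\pi_C$ has $B\le C$ entrywise. It must also allow stop followed by $\sum C_{ji}$ firings of cash, so $\sum B_{ji}\ge\sum C_{ji}$. Hence $B=C$. Here $P_U=\{X,X',q_2\}$ and $P_L=\{X,X',Y\}$.

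For $N_d^\downarrow$, instead relax the test interval to $[0,a+2d]$, delete $y^\ge$ and $x_a^\le$, and let $\text{test}_a$ produce $d-a$ tokens in $K$. The same reasoning gives $B\ge C$ and $\sum B_{ji}\le\sum C_{ji}$, so again $B=C$. Here $P_L=\{X,X'\}$ and $P_U=\{X,X',Y,q_2\}$. ∎

We can now match the upper bounds. An unsatisfiable query such as $\mathsf{EF}(q_1\ge2)$ forces an exhaustive search.

**Theorem 5.3.** *Let $k,u,\ell,c\ge3$.*

1. *Fix a number of places, at least nine. Over $k$-bounded nets with constants at most $c$, the worst-case number of markings stored by Reach is $2^{\Theta(k^2\log(1+c/k))}$. The lower bound holds for every simulation-based search.*
2. *On some closed $(u\ell c,u,\ell)$-bounded net with ten places and constants at most $c$, every exhaustive simulation-based search stores $\mathit{PP}(u,\ell,c)^{\Omega(1)}$ markings.*

**Proof.** Put $d=\lfloor c/3\rfloor$. For the first part, use Theorem 3.2 and the net $N_d$ with $n=m=\lfloor(k-1)/2\rfloor$. For the second, put $n=\lfloor\min(u,\ell)/3\rfloor$ and $m=\lfloor\max(u,\ell)/3\rfloor$. Use $N_d^\uparrow$ if $u\le\ell$ and $N_d^\downarrow$ otherwise. Lemma 2.1 gives the stated orders. ∎

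Zones can therefore be far more numerous than regions. Up to renaming, there are only $(O(c|P|))^k$ regions. To see this, list the tokens by fractional part. For each token, record its place, its capped integer part, and whether its fractional part exceeds the previous one, starting from $0$. For $c=k$ this gives $2^{O(k\log k)}$ regions against $2^{\Theta(k^2)}$ zones.

For closed nets, integer ages capped at $c+1$ suffice [18], and these give at most $(k+1)^{|P|(c+2)}$ markings. So on the fixed net $N_1$, discrete-time search is polynomial in $k$, while every simulation-based zone search is exponential.

The two zone algorithms can also be separated.

**Proposition 5.4.** *There is a fixed three-place net with $(k,1,k)$-bounded initial markings, for $k\ge2$, on which an exhaustive run of Reach stores at least $2^{k-2}$ markings and Rect stores $k^{O(1)}$.*

**Proof.** Start with one token in $q$ and $k-1$ tokens in $J$. Transitions same and later both have inputs $q,J$ and outputs $q,Y$. Their intervals on $q$ are $[0,0]$ and $(0,\infty)$ respectively. A third transition consumes a token from $Y$ with interval $[1,\infty)$. Only $q$ is upper-tested, so Theorem 4.3 gives the bound for Rect.

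For $w\in\{\text{same},\text{later}\}^{k-2}$, consider a path with transitions $\text{same}\cdot w$. It has a valuation with all ages below $1=mc(Y)$, and the equalities between consecutive ages in $Y$ determine $w$. Reach prunes within the simulation preorder $\preceq$ of Lemma 5.1, so it finally stores a path $\preceq$-above this one. That path has $k-1$ tokens in $Y$ and a valuation with the same ages in $Y$. Its last $k-2$ transitions therefore spell $w$. ∎

## 6 Nets without a Token Bound

A sorted clipped matrix with $u$ rows has at most $u(4c+2)+1$ distinct columns, however many tokens there are. This lets us dispense with $k$.

Call a place, or a token in it, *critical* if the place is upper-tested or inhibits some transition. A net is *$u$-controlled* if every reachable marking has at most $u$ critical tokens. We reduce such nets to vector addition systems with states (VASS).

**Theorem 6.1.** *Let a TAPN and $u\ge1$ be given, with all numbers in unary. Whether the net is $u$-controlled is decidable in exponential space. For $u$-controlled nets:*

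1. *coverability queries are EXPSPACE-complete, as is the question whether the net is $k$-bounded for some $k$;*
2. *arbitrary queries $\mathsf{EF}\,\psi$ are decidable and Ackermann-complete.*

**Proof.** Give every token a column. We use two properties of symbolic steps, which hold for arbitrary matrices.

(a) Let $A\le\hat A$ entrywise, over the same placement. A step enabled in $\hat A$ is enabled in $A$, and the successors are ordered in the same way. This follows from monotonicity of the formulas.

(b) Enabledness and $f$ depend only on the bounds of the step, column $\mathbf0$ and the columns of the tokens used. The same data determine the common value $\nu$ of the new columns, and one monotone map $F$ that transforms every old column. If the step is enabled and a vector $z$ is below column $\mathbf0$, then $F(z)\le\nu$. Indeed, $z_j\le f_j$ and hence $\max_j(\upsilon_j+z_j)\le0$.

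We would like to count tokens by place and column. However, $F$ may identify two columns, and a VASS cannot force two counters to merge. We let it merge them voluntarily, and treat any tokens left behind as younger than they are.

*The VASS.* There are $S=u(4c+2)+2$ *slots*. A state records the critical tokens with their places and slots, a slot for $\mathbf0$, and a *label* for each slot. A label is a clipped column vector. For each noncritical place and each slot there is a counter of tokens. A configuration represents a placement and a matrix $\hat A$, in which each column is the label of its slot. Initially all labels are zero. There are two kinds of moves.

- *Shift.* Move a token, or $\mathbf0$, to another slot with the same label.
- *Fire.* Choose a transition, and for each input arc take a critical token or decrement a counter. Check the inhibitor places and enabledness, and apply $F$ to all labels. Then choose a slot whose label is now at most $\nu$, overwrite its label by $\nu$, and assign $\mathbf0$ and the created tokens to it. Transported tokens keep their slots.

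By (b), a firing needs only the state and the identities of the chosen counters. If it would leave more than $u$ critical tokens, it leads to a special state *overflow*. The initial marking is checked against $u$ directly.

*Soundness.* Every reachable configuration other than overflow represents the placement of a feasible path whose matrix $A$ satisfies $A\le\hat A$. This follows by induction. Shifts leave $\hat A$ unchanged, symbolic steps preserve the inequality by (a), and overwriting only raises columns. Feasibility follows from Theorem 4.2, also for a step that leads to overflow.

*Completeness.* Take a feasible path that respects the bound $u$. We follow it while maintaining that $\hat A=A$ and that the labels form a chain with greatest element column $\mathbf0$. Such a chain has fewer than $S$ distinct members, so two slots have equal labels. Before each firing, empty one of them into the other by shifts. By (b), the emptied slot may be chosen for overwriting, so no old token is affected. Since $F$ is monotone, the new labels form a chain with greatest element $\nu$.

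*Complexity.* Thus overflow is reachable iff the net is not $u$-controlled. Otherwise the net and the VASS reach the same token counts. The count of a place is either in the state or a sum of counters. So the usual final gadgets reduce queries to VASS reachability, and coverability queries to VASS coverability. The net is bounded iff the VASS is.

The VASS has exponential size but at most $|P|S$ counters. Coverability and boundedness in dimension $D$ need space $2^{O(D\log D)}$ times a polynomial in the size [19, 20], which here is exponential. Reachability is decidable in Ackermannian time [15]. The lower bounds hold already for untimed Petri nets [16, 7, 14], which have no critical places. ∎

Exchanging rows and columns gives a harder problem. It is harmless to postpone the ageing of a token that waits for a lower bound, but ageing towards an upper bound must be enforced.

**Theorem 6.2.** *Consider nets given with a bound $\ell$ on the number of tokens in places that are lower-tested, have a bounded invariant, or inhibit a transition. For these nets, coverability queries are Ackermann-complete and arbitrary queries are undecidable. Both lower bounds hold for $\ell=1$.*

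**Proof.** Keep these at most $\ell$ tokens, with their rows, in a finite state. Count the other tokens by place and, where they have one, by row. A row has at most $\ell+1$ entries, so the number of counters is elementary in the input.

Only used tokens and tokens under bounded invariants have finite $\upsilon_j$. So enabledness and $g$ are determined by the state and the chosen tokens. All old rows are then transformed by one function. By Theorem 4.2, the net is simulated exactly by a VASS with transfers. Coverability for these systems is decidable in Ackermannian time [9].

For hardness, we reduce from coverability in VASS with resets, which is Ackermann-hard [21]. States become untimed places. Counter $i$ becomes a place $C_i$ whose outgoing arcs all carry $[0,1]$. Call its tokens of age at most $1$ *live*.

To reset counter $i$, enter an auxiliary state and create a timer token. In that state, tokens of any $C_j$ with $j\ne i$ may be consumed and recreated. Leaving the state consumes the timer with interval $[2,\infty)$, after which $C_i$ has no live token. The timer is the only lower-tested token.

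Live counts never exceed the simulated counter values. Equality is achieved by delaying only during resets, and refreshing the other live tokens after one and after two time units. Hence the same control states are reachable.

Undecidability follows by the dead-token idea of [22]. Take a two-counter machine that empties its counters before halting, and implement its zero tests as resets. A token that ceases to be live stays forever. So the halting state is reachable with $C_1$ and $C_2$ empty iff the machine halts. ∎

## 7 Conclusion

With tokens sorted by age, symbolic markings are plane partitions. This determines the worst case of the algorithm of [8] up to a constant in the exponent. It also shows that, on a fixed net, exponential growth in $k$ can be avoided if either the lower-tested or the upper-tested tokens are bounded in number. When the critical tokens are bounded, the net reduces to a VASS.

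Our lower bounds do not cover searches that split zones, prune by unions of zones, or adapt their abstraction to the query. We have not implemented Rect. With binary constants the construction of Theorem 6.1 gives only a doubly exponential space bound for coverability, and we leave the exact complexity of that case open.

## References

1. P. A. Abdulla, A. Nylén. Timed Petri nets and BQOs. ICATPN 2001.
2. S. Akshay, B. Genest, L. Hélouët. Decidable classes of unbounded Petri nets with time and urgency. Petri Nets 2016.
3. R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
4. G. Behrmann, P. Bouyer, K. G. Larsen, R. Pelánek. Lower and upper bounds in zone-based abstractions of timed automata. *STTT* 8, 2006.
5. P. Bouyer. Forward analysis of updatable timed automata. *Formal Methods in System Design* 24, 2004.
6. P. Bouyer, P. Gastin, F. Herbreteau, O. Sankur, B. Srivathsan. Zone-based verification of timed automata: extrapolations, simulations and what next? FORMATS 2022. arXiv:2207.07479.
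7. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
8. A. David, L. Jacobsen, M. Jacobsen, J. Srba. A forward reachability algorithm for bounded timed-arc Petri nets. SSV 2012. arXiv:1211.6194.
9. D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.
10. S. Haddad, S. Schmitz, Ph. Schnoebelen. The ordinal-recursive complexity of timed-arc Petri nets, data nets, and other enriched nets. LICS 2012.
11. M. Hendriks, G. Behrmann, K. G. Larsen, P. Niebert, F. Vaandrager. Adding symmetry reduction to Uppaal. FORMATS 2003.
12. F. Herbreteau, B. Srivathsan, I. Walukiewicz. Better abstractions for timed automata. *Information and Computation* 251, 2016. arXiv:1110.3705.
13. L. Jacobsen, M. Jacobsen, M. H. Møller. Undecidability of coverability and boundedness for timed-arc Petri nets with invariants. MEMICS 2009.
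14. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
15. J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019.
16. R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
17. P. A. MacMahon. *Combinatory Analysis*, vol. 2. Cambridge University Press, 1916.
18. J. A. Mateo, J. Srba, M. G. Sørensen. Soundness of timed-arc workflow nets in discrete and continuous-time semantics. *Fundamenta Informaticae* 140, 2015.
19. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.
20. L. E. Rosier, H.-C. Yen. A multiparameter analysis of the boundedness problem for vector addition systems. *Journal of Computer and System Sciences* 32, 1986.
21. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
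22. V. Valero Ruiz, D. de Frutos-Escrig, F. Cuartero Gómez. On non-decidability of reachability for timed-arc Petri nets. PNPM 1999.
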